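\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Eig}{\mathcal{E}}
\newcommand{\up}{\overline{\Phi}}
\newcommand{\low}{\underline{\Phi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\title{Stability Thresholds for Kalman Filtering beyond Finite Alphabets and Short Memory: Application to Sensor Scheduling over Fading Links}
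\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marelli, Sui, Rohr and Fu gave a rank criterion for the stability of a Kalman filter whose measurement matrix and noise covariance are random. They require this pair to take finitely many values and to form a cyclostationary, weakly dependent sequence. We treat the problem without these requirements, for any state matrix and for moments of the error covariance of every positive order. We assume that faint but nonzero measurements do not persist, which is automatic for a finite alphabet, and that either the process noise is non-degenerate or the statistics are cyclostationary. We obtain a necessary and sufficient condition for robust stability, meaning stability that survives a small degradation of the plant and of the channel. We then show that the rank criterion decides ordinary stability, except at equality, if in addition the measurements either decouple asymptotically or can always be missed with probability bounded away from zero. The second option admits arbitrary memory. For periodic sensor scheduling over Rayleigh fading links with an exponential packet error model, this yields the stability threshold in closed form for any Doppler spectral density.
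\end{abstract}

\section{Introduction}

An estimator that receives its data through a wireless network works with a measurement equation that it does not control. Packets are dropped, sensors take turns, and the gain of each link fluctuates. The error covariance of the Kalman filter is then a random matrix, and the basic question is whether its moments remain bounded. Sinopoli et al.~\cite{sinopoli} posed this question for independent packet losses and showed that it is governed by a critical loss probability.

For independent losses, Mo and Sinopoli~\cite{mo} found the critical value for non-degenerate systems and also studied the tail of the error covariance. Park and Sahai~\cite{park} settled the general case. They showed that the relevant objects are the groups of eigenvalues whose ratios are roots of unity.

For Markov losses, stability conditions were given in~\cite{huang,you,mo}. Rohr, Marelli and Fu~\cite{rohr} obtained the threshold for diagonalizable systems over finite state Markov channels. In their work the groups above are called finite multiplicative order (FMO) blocks.

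For a general random measurement equation, the strongest result known to us is that of Marelli, Sui, Rohr and Fu~\cite[Theorem~14]{msrf}. Let $|\alpha_k|$ be the modulus of the eigenvalues of the $k$-th FMO block, and let $\Phi_k$ be the exponential rate of the probability that its observability matrix is rank deficient. They state that the expected error covariance is bounded if $|\alpha_k|^2\Phi_k<1$ for all $k$, and unbounded if $|\alpha_k|^2\Phi_k>1$ for some $k$. The measurement equation must come from a finite set. It must also be cyclostationary, satisfy a uniform bound on the influence of the past, and satisfy a spectral condition.

Outside this setting, the available results are of a different kind. Stationarity and boundedness for random Riccati equations are studied in~\cite{bougerol,wang}, and analog transmission over fading links in~\cite{dey}. Sufficient conditions for Markov and semi-Markov networks appear in~\cite{quevedo}. Exact conditions for semi-Markov channels are known when the sensors send local estimates instead of measurements~\cite{liu}. Almost sure stability under non-stationary mixing losses is treated in~\cite{wu}. We know of no exact moment threshold for general systems when the measurement matrix has a general distribution, or when the channel has arbitrary memory. Both features occur in standard wireless models: fading gains are continuous, and band-limited fading has slowly decaying correlations.

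Our aim is to extend the theorem of~\cite{msrf} to such models. We assume that faint but nonzero measurements do not persist (Assumption~\ref{as:faint}), and that either the process noise covariance is positive definite or the statistics are cyclostationary. Under these hypotheses the extension goes in the following directions.
\begin{description}
\item[Distribution:] The measurement matrix and the noise covariance may range over infinite and unbounded sets. No moment or density is required.
\item[Memory:] We prove two statements.
\begin{enumerate}
\item With no further hypothesis, robust stability is characterized by a necessary and sufficient condition. This covers every finite-alphabet process when the process noise is non-degenerate.
\item The rank criterion decides ordinary stability, except at equality, under either of two conditions (Assumption~\ref{as:memory}). One is implied by the hypotheses of~\cite{msrf}. The other holds for any process whatsoever once it is subject to an independent loss of arbitrarily small positive probability.
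\end{enumerate}
\item[Moments:] The results hold for every order $q>0$.
\end{description}
Examples show that neither assumption can be omitted, and that the case of equality can go both ways.

The block decomposition is due to~\cite{park,rohr}, and the idea of weakening the rank condition by discarding some measurements is used in~\cite{msrf}. The proof in~\cite{msrf} bounds the covariance over one window and iterates that bound, which is where weak dependence enters. We do not iterate. We show directly that a large covariance forces either many faint measurements, or a fixed combination of eigenvectors that goes almost undetected for a long time. The main tools are a deterministic reduction to finitely many subspaces (Lemma~\ref{lem:finite}) and a quantitative linear version (Lemma~\ref{lem:return}) of a recurrence argument of Bell, Ghioca and Tucker~\cite{bell}.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, and Section~\ref{sec:about} discusses its assumptions. Section~\ref{sec:compute} evaluates $\Phi_k$, and Section~\ref{sec:app} treats sensor scheduling over fading links. The proof of the theorem occupies Section~\ref{sec:proof}, and Section~\ref{sec:concl} concludes.

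\section{Preliminaries}\label{sec:prelim}

\begin{notation}
Time runs over $\mathbb N_0=\{0,1,\dots\}$, and $[t,t+T)$ is an interval of integers. The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm, $\rho(\cdot)$ for the spectral radius, and $^\dagger$ for the Moore--Penrose inverse. The letter $c$ denotes positive constants that may change from line to line. Spectral densities are normalized by $\EE(g_tg_0^*)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\omega}F(\omega)\,d\omega$.
\end{notation}

We will use the fact that two seminorms on a finite-dimensional space are equivalent if they have the same null space. The next two results are needed only to verify our assumptions in examples and to compute $\Phi_k$.

\begin{lem}[{\cite[Theorem~1(i)]{chen}}]\label{lem:cdp}
Let $X_1,\dots,X_m$ be centered, jointly Gaussian real vectors and let $\vartheta\ge1$. Suppose that $\Var(\sum_jY_j)\le\vartheta\sum_j\Var(Y_j)$ whenever each $Y_j$ is a linear functional of $X_j$. Then, for all Borel sets $B_j$,
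\[
\PP(X_1\in B_1,\dots,X_m\in B_m)\le\prod_{j=1}^m\PP(X_j\in B_j)^{1/\vartheta}.
\]
\end{lem}

\begin{lem}[Szeg\H{o}'s formula, matrix form~\cite{wiener}]\label{lem:szego}
Let $f\ge I$ be an integrable Hermitian matrix function on $[-\pi,\pi]$. Let $\Delta_m$ be the determinant of the block Toeplitz matrix with $m$ block rows and symbol $f$. Then
\[
\lim_{m\to\infty}\frac1m\log\Delta_m=\frac1{2\pi}\int_{-\pi}^{\pi}\log\det f(\omega)\,d\omega .
\]
\end{lem}

\section{Problem formulation}\label{sec:problem}

We study the system
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+w_t,\qquad y_t=C_tx_t+v_t,
\end{equation}
with $x_t\in\mathbb C^n$ and $y_t\in\mathbb C^p$. The pair $\gamma_t=(C_t,R_t)$, where $C_t\in\mathbb C^{p\times n}$ and $R_t\ge0$, is a random process known to the estimator. Its law is unrestricted for now. Given this process, $x_0$, $w_t$ and $v_t$ are independent, centered, circularly-symmetric Gaussian vectors with covariances $P_0$, $Q\ge0$ and $R_t$. We call $\gamma_t$ cyclostationary with period $\tau$ if its law is invariant under the shift by $\tau$.

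The prediction error covariance obeys $P_{t+1}=\psi_{\gamma_t}(P_t)$, where
\[
\psi_{(C,R)}(P)=APA^*+Q-APC^*(CPC^*+R)^\dagger CPA^* .
\]
As in~\cite{msrf}, we write $\Gamma_{t,T}=(\gamma_t,\dots,\gamma_{t+T-1})$ and $\Psi(P,\Gamma_{t,T})=\psi_{\gamma_{t+T-1}}\circ\dots\circ\psi_{\gamma_t}(P)$.

\begin{defn}
For $q>0$, let
\[
G_q=\sup_{t\ge0,\;P\ge0}\ \limsup_{T\to\infty}\ \EE\|\Psi(P,\Gamma_{t,T})\|^q .
\]
The filter is \emph{$q$-stable} if $G_q<\infty$.
\end{defn}

Since $\|\EE\Psi\|\le\EE\|\Psi\|\le\EE\operatorname{tr}\Psi\le n\|\EE\Psi\|$, the case $q=1$ is the notion of stability used in~\cite{msrf}.

\begin{defn}\label{def:robust}
For $\epsilon\in(0,1)$, the \emph{$\epsilon$-degraded system} has $(1+\epsilon)A$ in place of $A$ and $l_tC_t$ in place of $C_t$. Here the $l_t\in\{0,1\}$ are i.i.d., independent of everything else, and $\PP(l_t=0)=\epsilon$. The filter is \emph{robustly $q$-stable} if the filter of the $\epsilon$-degraded system is $q$-stable for some $\epsilon$.
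\end{defn}

\section{Main result}\label{sec:main}

We first recall the FMO partition of~\cite{rohr,msrf}.

\begin{notation}
Put two eigenvalues of $A$ in the same class if some positive power of them coincides. Choose representatives $\alpha_1,\dots,\alpha_K$ of the classes, and $N\ge1$ such that $\lambda^N=\alpha_k^N$ for all $k$ and all $\lambda$ in class $k$. Let $\X_k$ be the sum of the generalized eigenspaces of class $k$. We choose coordinates in which the $\X_k$ are mutually orthogonal, for instance those of the Jordan form, and let $\Pi_k$ be the projection onto $\X_k$. Put
\[
\K=\{k:|\alpha_k|\ge1\},\qquad \X=\bigoplus_{k\in\K}\X_k,\qquad \Eig_k=\ker(A^N-\alpha_k^NI)\quad(k\in\K).
\]
Thus $\Eig_k\subseteq\X_k$ is the span of the eigenvectors of class $k$. Negative powers of $A$ always refer to its restriction to $\X$.
\end{notation}

\begin{defn}
For $k\in\K$, let $\mathcal N_k^{t,T}$ be the event that some nonzero $v\in\X_k$ satisfies $C_{t+s}A^sv=0$ for all $0\le s<T$. In other words, the observability matrix of block $k$ lacks full column rank. Let
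\[
\Phi_k=\limsup_{T\to\infty}\ \sup_{t\ge0}\ \PP(\mathcal N_k^{t,T})^{1/T}.
\]
\end{defn}

In the cyclostationary case this is the exponent of~\cite{msrf}. We compare it with two exponents that count how often a fixed trajectory is detected.

\begin{defn}
For $u\in\Eig_k$, let $D^{t,T}(u)$ be the number of $s\in[t,t+T)$ with $C_sA^su\ne0$. For $\delta\ge0$, let
\[
\varphi_k(\delta)=\limsup_{T\to\infty}\ \sup_{t\ge0,\;u\in\Eig_k\setminus\{0\}}\PP\big(D^{t,T}(u)\le\delta T\big)^{1/T},
\]
and put $\low_k=\varphi_k(0)$ and $\up_k=\lim_{\delta\downarrow0}\varphi_k(\delta)$. For a finite set $I$ of times, let
\[
\pi_u(I)=\PP\big(C_sA^su=0\text{ for all }s\in I\big).
\]
\end{defn}

We measure the strength of a measurement by the normalized matrix
\[
\bar C_t=\big((R_t+C_tC_t^*)^\dagger\big)^{1/2}C_t .
\]
It has the same kernel as $C_t$, and $\|\bar C_t\|\le1$.

\begin{assumption}[Faint measurements do not persist]\label{as:faint}
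For every $\eta\in(0,1)$ there is a function $\sigma$ from the unit sphere of $\mathbb C^n$ to $(0,\infty)$ such that
\[
\PP\big(0<\|\bar C_{t_j}u_j\|\le\sigma(u_j)\text{ for }j=1,\dots,m\big)\le\eta^m
\]
for all $m$, all distinct times $t_1,\dots,t_m$ and all deterministic unit vectors $u_1,\dots,u_m$.
\end{assumption}

No regularity is asked of $\sigma$. The event above excludes $C_{t_j}u_j=0$, so Assumption~\ref{as:faint} does not restrict outright losses.

\begin{assumption}\label{as:memory}
For each $k\in\K$, at least one of the following holds.
\begin{itemize}
\item[(a)] (Asymptotic decoupling) For every $r\in(0,1)$ there are $\ell\in\mathbb N_0$ and $\zeta\ge1$ such that
\[
\pi_u(I_1\cup\dots\cup I_m)\le\zeta^m\prod_{j=1}^m\pi_u(I_j)^r
\]
for all $u\in\Eig_k$, all $m$, and all intervals $I_j$ whose mutual distances exceed $\ell$.
\item[(b)] (Residual loss) There is $c_0\in(0,1]$ such that $\pi_u(I\cup\{s\})\ge c_0\,\pi_u(I)$ for all $u\in\Eig_k$, all finite $I$ and all $s$.
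\end{itemize}
\end{assumption}

The main result follows. It is proved in Section~\ref{sec:proof}.

\begin{thm}\label{thm:main}
Let $q>0$. Suppose that Assumption~\ref{as:faint} holds, and that either $Q>0$ or $\gamma_t$ is cyclostationary. Then $\low_k\le\Phi_k\le\up_k$ for all $k\in\K$, and the following statements hold.
\begin{enumerate}
\item If $|\alpha_k|^{2q}\Phi_k>1$ for some $k\in\K$, then $G_q=\infty$.
\item If $|\alpha_k|^{2q}\up_k<1$ for all $k\in\K$, then $G_q<\infty$.
\item If Assumption~\ref{as:memory} also holds, then $\low_k=\Phi_k=\up_k$ for all $k\in\K$. Consequently,
\[
\max_{k\in\K}|\alpha_k|^{2q}\Phi_k<1\ \Rightarrow\ G_q<\infty,\qquad
\max_{k\in\K}|\alpha_k|^{2q}\Phi_k>1\ \Rightarrow\ G_q=\infty .
\]
\item Whether or not Assumption~\ref{as:memory} holds, the filter is robustly $q$-stable if and only if $|\alpha_k|^{2q}\up_k<1$ for all $k\in\K$.
\end{enumerate}
\end{thm}

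\begin{rem}
The hypothesis that $Q>0$ or $\gamma_t$ is cyclostationary is used only to prove instability. Blocks with $|\alpha_k|<1$ are left out because they satisfy the stability inequalities trivially, and a maximum over an empty $\K$ is read as zero.
\end{rem}

\section{About Assumptions~\ref{as:faint} and~\ref{as:memory}}\label{sec:about}

The dependence hypothesis of~\cite[Assumption~12]{msrf} bounds the influence of a hidden Markov state on the future. Averaging over that state gives a constant $\zeta\ge1$ such that
\begin{equation}\label{eq:psi}
\PP(\Gamma_{t,T}\in B\mid\gamma_0,\dots,\gamma_{t-1})\le\zeta\,\PP(\Gamma_{t,T}\in B)\quad\text{a.s.}
\end{equation}
for all $t$, $T$ and Borel sets $B$. In this form the condition makes sense for any alphabet.

\begin{prop}\label{prop:classes}\leavevmode
\begin{enumerate}
\item Let $\gamma_t=h(\theta_t,g_t)$ with $h$ Borel. Suppose that $\theta_t$ is any process with values in a finite set, and that $g_t\in\mathbb R^d$ is a centered stationary Gaussian process with bounded spectral density, independent of $\theta$. Then Assumption~\ref{as:faint} holds. In particular, it holds for every finite-alphabet process.
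\item Let $(C_t,R_t)$ be any process and let $l_t$ be as in Definition~\ref{def:robust}. Then $(l_tC_t,R_t)$ satisfies Assumption~\ref{as:memory}(b). It satisfies Assumption~\ref{as:faint} if $(C_t,R_t)$ does.
\item If $\gamma_t$ is cyclostationary and satisfies~\eqref{eq:psi}, then both assumptions hold, whatever its alphabet.
\item In item~1, let $\theta_t$ be deterministic. Suppose that the spectral density of $g_t$ is continuous and positive definite on the circle, or that $g_t=Mg_{t-1}+\varepsilon_t$ with $\rho(M)<1$ and $\varepsilon_t$ i.i.d.\ Gaussian. Then both assumptions hold.
\end{enumerate}
\end{prop}

By item~3, Theorem~\ref{thm:main} contains~\cite[Theorem~14]{msrf}, and the spectral condition~\cite[Assumption~13]{msrf} is not needed. Taking $g_t$ white in item~1 gives an arbitrary mode process combined with independent gains of any law. Items~1 and~2 together give processes that have both a continuous part and arbitrary memory.

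\begin{proof}
For a single random pair $(C,R)$ and a fixed $u$,
\begin{equation}\label{eq:cont}
\PP(0<\|\bar Cu\|\le\sigma)\to0\quad\text{as }\sigma\downarrow0,
\end{equation}
because these events decrease to the empty set.

Proof of 1) Let $F\le c_FI$ be the spectral density and $\lambda$ the least positive eigenvalue of $\Sigma=\EE(g_0g_0^\top)$. A linear functional of $g_t$ can be written as $a^\top g_t$ with $a$ in the range of $\Sigma$. For distinct times,
\[
\Var\Big(\sum_ja_j^\top g_{t_j}\Big)\le c_F\sum_j\|a_j\|^2\le\vartheta\sum_j\Var(a_j^\top g_{t_j}),\qquad\vartheta=\max\{1,c_F/\lambda\}.
\]
By~\eqref{eq:cont}, choose $\sigma(u)$ so that the probability there is at most $\eta^\vartheta$ for each of the finitely many random pairs $h(\theta,g_0)$. Now condition on the process $\theta$ and apply Lemma~\ref{lem:cdp}.

Proof of 2) For $s\notin I$, the event defining $\pi_u(I)$ is independent of $l_s$. Hence (b) holds with $c_0=\epsilon$. The new normalized matrix is $l_t\bar C_t$, so the events in Assumption~\ref{as:faint} can only shrink.

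Proof of 3) By successive conditioning, the probability that $m$ events on disjoint intervals all occur is at most $\zeta^m$ times the product of their probabilities. This gives (a) with $\ell=0$. There are at most $\tau$ marginal laws, so we can choose $\sigma(u)$ to make the probability in~\eqref{eq:cont} at most $\eta/\zeta$ for each of them. This gives Assumption~\ref{as:faint}.

Proof of 4) In both cases the spectral density is bounded, so item~1 applies. Let $Y_j=\sum_{t\in I_j}a_t^\top g_t$, where the intervals are in increasing order and more than $\ell$ apart. By Lemma~\ref{lem:cdp}, property (a) follows if $\Var(\sum Y_j)\le\vartheta_\ell\sum\Var(Y_j)$ with $\vartheta_\ell\to1$ as $\ell\to\infty$.

In the first case $F\ge\lambda I$ for some $\lambda>0$. The Fej\'er means $F_\ell$ of degree $\ell$ satisfy $\sup\|F-F_\ell\|\le\epsilon_\ell\lambda$ with $\epsilon_\ell\to0$. The quadratic form associated with $F_\ell$ has no cross terms between different intervals. Therefore
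\[
\Var\Big(\sum Y_j\Big)\le\sum\Var(Y_j)+2\epsilon_\ell\lambda\sum_t\|a_t\|^2\le(1+2\epsilon_\ell)\sum\Var(Y_j).
\]
In the second case, let $i<j$, $s=\max I_i$ and $t=\min I_j$. The Markov property gives $\EE(Y_iY_j)=\EE\big(\EE(Y_i|g_s)\,\EE(Y_j|g_t)\big)$. Both conditional expectations are linear functionals, and $\EE(g_tg_s^\top)=M^{t-s}\Sigma$. Hence, for a fixed $\rho_0\in(\rho(M),1)$,
\[
|\EE(Y_iY_j)|\le c\rho_0^{\ell(j-i)}\big(\Var(Y_i)\Var(Y_j)\big)^{1/2}.
\]
We may therefore take $\vartheta_\ell=1+2c\sum_{i\ge1}\rho_0^{\ell i}$.
\end{proof}

\begin{rem}
Item~4 includes the Gaussian hidden Markov model of~\cite{msrf}. Lemma~20 of that paper asserts that this model satisfies its Assumption~12, with the Gaussian vector as hidden state. That assertion fails in general. Let $g_t=g_{t-1}/2+\varepsilon_t$, and let a packet be lost when $g_t>0$. The conditional probability of $T$ consecutive losses tends to one as $g_{t-1}\to\infty$, while the unconditional one tends to zero as $T\to\infty$. Their ratio is thus unbounded. Item~4 establishes the criterion for this model without that lemma.
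\end{rem}

The following examples mark the limits of Theorem~\ref{thm:main}. The first two use the description of $\|\Psi\|$ by silent trajectories in Lemma~\ref{lem:silent}. In both, $A=2\diag(1,e^{i\omega})$ with $\omega/\pi$ irrational, $Q=I$ and $R_t=1$, so there are two scalar blocks.

\begin{exmp}[Assumption~\ref{as:faint} cannot be omitted]
Let $C_t=l_t[\,1,\ -e^{-i(\phi+\omega t)}\,]$. Here $\phi$ is uniform on $[0,2\pi)$, and the $l_t$ are i.i.d., independent of $\phi$, with $\PP(l_t=0)=1/5$. This process is stationary and satisfies Assumption~\ref{as:memory}(b). For both blocks, $|\alpha_k|^2\Phi_k=|\alpha_k|^2\up_k=4/5$. However, the trajectory $2^t(1,e^{i(\phi+\omega t)})^\top$ is never detected. Hence $\|\Psi(I,\Gamma_{0,T})\|\ge4^T$ and $G_1=\infty$.
\end{exmp}

\begin{exmp}[Without Assumption~\ref{as:memory}, ranks do not decide stability]
Draw $m\ge1$ with probability $p_m$ proportional to $e^{-m^2}$. Let $C_t=[1,\ 1]$ on a uniformly chosen residue class modulo $m$, and $C_t=0$ elsewhere. This process is stationary with a finite alphabet, and $\Phi_k=0$ while $\up_k=1$. Neither the moduli of the eigenvalues nor the rank of any observability matrix depends on $\omega$. We show that stability does. Put $e_m=|1-e^{i\omega m}|$, and let $s_0$ be the last arrival before time $T$.

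Consider the trajectory $\xi_s=e_m^{-1}2^{s-s_0}(1,-e^{i\omega(s-s_0)})^\top$. Its output at time $s_0-jm$ has modulus at most $j2^{-j}$. Since $\sum_jj^24^{-j}=20/27$ and $\xi_0\to0$ as $T\to\infty$, it is silent for $P=I$ and large $T$. Fatou's lemma gives $G_1\ge\sum_mp_me_m^{-2}$. Hence $G_1=\infty$ if $e_m\le e^{-m^2}$ infinitely often, which holds for suitable Liouville numbers $\omega/\pi$.

Now take $\omega=2\pi\sqrt2$, so that $e_m\ge c/m$. If $T\ge2m$, write a silent trajectory at time $s_0-m$ as $(z_1,z_2)^\top$. The last two arrivals force $|z_1+z_2|\le1$ and $|z_1+e^{i\omega m}z_2|\le3$. Thus $\|\Psi\|\le c\,16^me_m^{-2}$. If $T<2m$, then $\|\Psi\|\le16^m(1+\|P\|^{1/2})^2$, and these values of $m$ contribute nothing as $T\to\infty$. Hence $G_1\le c\sum_mp_m16^mm^2<\infty$.
\end{exmp}

\begin{exmp}[Equality can go both ways]\label{ex:equality}
Let $A=2$, $Q=1$, $R_t=0$ and $C_t\in\{0,1\}$. Draw $\lambda\in[1/8,1/4]$ with density proportional to $(1/4-\lambda)^{a-1}$, where $a>0$. Given $\lambda$, let the losses be independent with probability $\lambda$. Assumptions~\ref{as:faint} and~\ref{as:memory}(b) hold. Also, $4^T\EE\lambda^T$ is of exact order $T^{-a}$, so $|\alpha_1|^2\Phi_1=1$. From $P_{t+1}=1+4(1-C_t)P_t$ we obtain
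\[
\EE P_T=\sum_{j<T}4^j\EE\lambda^j+4^T\EE\lambda^T\,P_0 .
\]
Therefore $G_1<\infty$ if and only if $a>1$.
\end{exmp}

\section{Computing $\Phi_k$}\label{sec:compute}

Under Assumptions~\ref{as:faint} and~\ref{as:memory} we have $\Phi_k=\low_k$. Only eigenvectors enter this quantity, so Jordan chains play no role in it. We give a formula for Markov-modulated measurements of arbitrary law. The proofs of this section are in the appendix.

\begin{prop}\label{prop:markov}
Let $\theta_t$ be a stationary finite Markov chain with transition matrix $\Theta$, all of whose states have positive probability. Let $\gamma_t=h_t(\theta_t,e_t)$, where the $e_t$ are i.i.d.\ and independent of $\theta$, and the measurable maps $h_t$ have period $\tau$. Let $M$ be a common multiple of $N$ and $\tau$, and let $\Lambda_t(u)$ be the diagonal matrix with entries $\PP(C_tA^tu=0\mid\theta_t=i)$. Then~\eqref{eq:psi} holds and, for $k\in\K$,
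\[
\Phi_k=\sup_{u\in\Eig_k\setminus\{0\}}\rho\big(\Lambda_0(u)\Theta\,\Lambda_1(u)\Theta\cdots\Lambda_{M-1}(u)\Theta\big)^{1/M}.
\]
\end{prop}

Under~\eqref{eq:psi}, the ambiguity of Example~\ref{ex:equality} does not arise.

\begin{cor}\label{cor:iff}
Let $\gamma_t$ be cyclostationary and satisfy~\eqref{eq:psi}, with any alphabet. Then $G_q<\infty$ if and only if $|\alpha_k|^{2q}\Phi_k<1$ for all $k\in\K$. In particular, if $\gamma_t$ is i.i.d.\ with any law, then $G_q<\infty$ if and only if
\[
|\alpha_k|^{2qN}\sup_{u\in\Eig_k\setminus\{0\}}\ \prod_{t=0}^{N-1}\PP(C_0A^tu=0)<1\quad\text{for all }k\in\K .
\]
\end{cor}

In the i.i.d.\ case only exact zeros matter. Neither the mass of the gain near zero nor the tail of $R_t$ affects the threshold.

\section{Application: Sensor scheduling over fading links}\label{sec:app}

Suppose that there are $S$ sensors, and that sensor $i$ measures $H^{(i)}x_t$ in additive noise of fixed covariance. At time $t$ the sensors in a set $\mathcal S_t$ transmit, and $\mathcal S_t$ has period $\tau$. The vector $g_t=(g_t^{(1)},\dots,g_t^{(S)})$ of link gains is a centered, stationary, circularly-symmetric Gaussian process with a spectral density matrix $F$. This density may be unbounded, singular or band-limited. Given the gains, transmissions fail independently, and that of sensor $i$ at time $t$ fails with probability
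\[
b\exp\big(-\kappa|g_t^{(i)}|^2\big),\qquad 0<b\le1,\quad\kappa>0 .
\]
The matrix $C_t$ stacks the $H^{(i)}$, with zeros in place of the sensors that were not scheduled or not received.

\subsection{The threshold}

Let $M$ be a common multiple of $N$ and $\tau$. For $u\in\Eig_k$, the slots of one period that can detect $u$ are
\[
J(u)=\{(t,i):0\le t<M,\ i\in\mathcal S_t,\ H^{(i)}A^tu\ne0\}.
\]
For a set $J$ of slots, let $F_J$ be the spectral density of the vector process $m\mapsto(g^{(i)}_{mM+t})_{(t,i)\in J}$.

\begin{prop}\label{prop:fading}
This model satisfies the hypotheses of Theorem~\ref{thm:main}, including Assumption~\ref{as:memory}. For $k\in\K$,
\[
\log\frac1{\Phi_k}=\frac1M\min_{u\in\Eig_k\setminus\{0\}}\Big\{|J(u)|\log\frac1b+\frac1{2\pi}\int_{-\pi}^{\pi}\log\det\big(I+\kappa F_{J(u)}(\omega)\big)\,d\omega\Big\},
\]
where the braces are zero if $J(u)$ is empty.
\end{prop}

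\begin{proof}
The process $\gamma_t$ is cyclostationary with a finite alphabet, so Assumption~\ref{as:faint} holds. Since $A^Mu=\alpha_k^Mu$, the slots that can detect $u$ repeat with period $M$. Let $J$ be the set of such slots with times in $I$, and let $\Sigma_J$ be the covariance of the corresponding gains. The trajectory is undetected on $I$ exactly when all these transmissions fail. A Gaussian integral gives
\[
\pi_u(I)=b^{|J|}\,\EE\exp\Big(-\kappa\sum_{(t,i)\in J}|g_t^{(i)}|^2\Big)=\frac{b^{|J|}}{\det(I+\kappa\Sigma_J)} .
\]
By Fischer's inequality, adding one slot multiplies the determinant by at most $1+\kappa v$, where $v=\max_i\EE|g_0^{(i)}|^2$. Hence Assumption~\ref{as:memory}(b) holds with $c_0=(b/(1+\kappa v))^S$, and $\Phi_k=\low_k$.

If $I$ consists of $m$ consecutive periods, then $I+\kappa\Sigma_J$ is block Toeplitz with symbol $I+\kappa F_{J(u)}$. The function $\pi_u$ is monotone in its argument, so a general window is bounded by windows made of whole periods. There are finitely many sets $J(u)$, and the formula follows from Lemma~\ref{lem:szego}.
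\end{proof}

For instance, take one sensor that always transmits. Suppose that $(A,H^{(1)})$ is detectable, $\rho(A)\ge1$, and no two distinct eigenvalues of modulus at least one have a root of unity as their ratio. Then every slot detects every nonzero $u\in\Eig_k$. The filter is $q$-stable if
\[
2q\log\rho(A)<\log\frac1b+\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+\kappa F(\omega)\big)\,d\omega ,
\]
and it is not if the opposite strict inequality holds.

\subsection{Example}

We use the plant and sensors of~\cite[Section~7.3]{msrf},
\[
A=\begin{bmatrix}\alpha_1&1&0\\0&\alpha_1&0\\0&0&\alpha_2\end{bmatrix},\qquad
H^{(1)}=\begin{bmatrix}2&1&0\\0&1&0\end{bmatrix},\qquad
H^{(2)}=\begin{bmatrix}0&0&1\\0&0&2\end{bmatrix},
\]
with $\alpha_1>\alpha_2\ge1$. The sensors alternate on one link. Its Doppler spectrum equals $1/\nu$ on $|\omega|\le\pi\nu$ and vanishes elsewhere, with $0<\nu<1/2$.

Here $M=2$, and each block is detected in one slot per period. The corresponding density $F_J$ equals $1/(2\nu)$ on $|\omega|\le2\pi\nu$ and vanishes elsewhere. Proposition~\ref{prop:fading} gives $\Phi_1^2=\Phi_2^2=b(1+\kappa/(2\nu))^{-2\nu}$. Therefore
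\[
b\,\alpha_1^{4}<\Big(1+\frac{\kappa}{2\nu}\Big)^{2\nu}\Rightarrow G_1<\infty,\qquad
b\,\alpha_1^{4}>\Big(1+\frac{\kappa}{2\nu}\Big)^{2\nu}\Rightarrow G_1=\infty .
\]
For $b=1/2$, $\kappa=10$ and $\nu=0.05$, the critical value of $\alpha_1$ is about $1.33$. A memoryless link with the same loss probability $1/22$ has critical value $22^{1/4}\approx2.17$.

\begin{rem}
This channel violates~\eqref{eq:psi}, so no choice of hidden state brings it within the scope of~\cite{msrf}. Let $L_j$ be the Fourier coefficients of $\log(1+\kappa F_J)$, and let $\Delta_m$ be the Toeplitz determinant of order $m$ with symbol $1+\kappa F_J$. The sharp strong Szeg\H{o} theorem~\cite{simon} applies to any positive integrable symbol with integrable logarithm. It states that $\Delta_me^{-mL_0}\to\exp\sum_{j\ge1}j|L_j|^2$, whether the sum is finite or not. Here $|L_j|=c|\sin(2\pi\nu j)|/j$, so the sum diverges. Hence $\sup_{t,\,u\ne0}\pi_u([t,t+2m))/\Phi_k^{2m}\to0$. This contradicts the consequence~\eqref{eq:fekete} of~\eqref{eq:psi}.
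\end{rem}

\section{Proof of the main result}\label{sec:proof}

Section~\ref{sub:pre} contains four deterministic lemmas. Section~\ref{sub:nec} proves statement~1. Section~\ref{sub:suf} proves the inequalities between the exponents and statements~2 and~3, and Section~\ref{sub:rob} proves statement~4. If $\K$ is empty, then $A$ is stable and the theorem is immediate, so we assume that it is not. The Jordan form gives a constant $c_A$ such that
\begin{equation}\label{eq:powers}
\|A^{\pm j}\Pi_k\|\le c_A\,j^{n-1}|\alpha_k|^{\pm j},\qquad j\ge1,\ k\in\K .
\end{equation}
In particular, $\|A^{-j}x\|\le c_Aj^{n-1}\|x\|$ for $x\in\X$.

\subsection{Preliminary results}\label{sub:pre}

\subsubsection{Silent trajectories}

Given $P\ge0$ and $\Gamma_{t,T}$, call $\xi_t,\dots,\xi_{t+T}$ a \emph{silent trajectory} if
\[
\xi_t=P^{1/2}a,\qquad\xi_{s+1}=A\xi_s+Q^{1/2}b_s,\qquad C_s\xi_s+R_s^{1/2}d_s=0\qquad(s\in[t,t+T))
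\]
for some vectors with $\|a\|^2+\sum_s(\|b_s\|^2+\|d_s\|^2)\le1$. The next lemma is the classical least squares description of the filter.

\begin{lem}\label{lem:silent}
The norm $\|\Psi(P,\Gamma_{t,T})\|$ is the maximum of $\|\xi_{t+T}\|^2$ over all silent trajectories. Each of them satisfies $\|\bar C_s\xi_s\|\le1$ for $s\in[t,t+T)$.
\end{lem}

\begin{proof}
Fix $\Gamma_{t,T}$ and start~\eqref{eq:system} at time $t$ with covariance $P$. Write $x_t=P^{1/2}a$, $w_s=Q^{1/2}b_s$ and $v_s=R_s^{1/2}d_s$, where $e=(a,(b_s),(d_s))$ is a standard Gaussian vector. Then $x_{t+T}=Xe$, and the stacked measurements equal $Ye$, for some matrices $X$ and $Y$. The conditional covariance $\Psi$ equals $X\Pi X^*$, where $\Pi$ is the orthogonal projection onto $\ker Y$. Hence $\|\Psi\|=\max\{\|Xe\|^2:Ye=0,\ \|e\|\le1\}$.

Finally, $\bar C_s\xi_s=-((R_s+C_sC_s^*)^\dagger)^{1/2}R_s^{1/2}d_s$, and the matrix acting on $d_s$ has norm at most one.
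\end{proof}

\subsubsection{Reduction to finitely many subspaces}

The following lemma takes the place of the finite alphabet. It says that a measurement which nearly annihilates a vector either is faint or annihilates a nearby subspace from a finite list.

\begin{lem}\label{lem:finite}
Let $\mathcal Y\subseteq\mathbb C^n$ be a subspace and $\sigma$ any positive function on its unit sphere. There are a constant $c_*$ and a map $x\mapsto U(x)$ from $\mathcal Y$ to a finite family of orthonormal subsets of $\mathcal Y$, possibly including the empty set, such that:
\begin{enumerate}
\item $\dist(x,\spn U(x))\le c_*$ for all $x\in\mathcal Y$;
\item if a matrix $H$ satisfies $\|H\|\le1$ and $\|Hx\|\le2$, then either $Hu=0$ for all $u\in U(x)$, or $0<\|Hu\|\le\sigma(u)$ for some $u\in U(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $\dim\mathcal Y$, the case of dimension zero being trivial. Cover the unit sphere of $\mathcal Y$ by finitely many open balls with centers $u_i$ on the sphere and radii $\sigma(u_i)/2$. Let $\sigma_0=\min_i\sigma(u_i)$. Let $U_i$ and $c_i$ be given by the induction hypothesis for $\mathcal Y\cap u_i^\perp$.

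If $\|x\|\le4/\sigma_0$, put $U(x)=\emptyset$. Otherwise choose $i$ such that the $i$-th ball contains $x/\|x\|$. Let $x'$ be the orthogonal projection of $x$ onto $u_i^\perp$, and put $U(x)=\{u_i\}\cup U_i(x')$. This map has finitely many values. Property~1 holds with $c_*=\max\{4/\sigma_0,\max_ic_i\}$.

Property~2 is trivial when $U(x)=\emptyset$. In the other case,
\[
\|Hu_i\|\le\frac{\sigma(u_i)}2+\frac{2}{\|x\|}\le\sigma(u_i).
\]
If $Hu_i\ne0$, the second alternative holds. If $Hu_i=0$, then $Hx'=Hx$, and the induction hypothesis applies to $x'$.
\end{proof}

\subsubsection{Orbits that stay close to finitely many subspaces}

Let $B=A^{-N}$, acting on $\X$. Its distinct eigenvalues are $\alpha_k^{-N}$, $k\in\K$, and no ratio of two of them is a root of unity. Thus, for $d\ge1$, the map $z\mapsto z^d$ is injective on the spectrum of $B$ and has nonzero derivative there. By the holomorphic functional calculus, $B$ is a polynomial in $B^d$. Hence
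\begin{equation}\label{eq:inv}
\text{every $B^d$-invariant subspace of $\X$ is $B$-invariant.}
\end{equation}
For a subspace $V\subseteq\X$, let $V^\circ$ be the largest $B$-invariant subspace of $V$. The descent on dimension in the next proof is adapted from~\cite[Lemma~2.1 and Proposition~3.1]{bell}, where it is used for exact returns to a closed set.

\begin{lem}\label{lem:return}
For every subspace $V\subseteq\X$ and $\epsilon\in(0,1]$ there are $c$ and $T_0$ with the following property. If $T\ge T_0$ and $Z\subseteq\{0,\dots,T\}$ has at least $\epsilon T$ elements, then
\[
\min_{i\in Z}\dist(B^iy,V^\circ)\le c\max_{i\in Z}\dist(B^iy,V)\quad\text{for all }y\in\X .
\]
\end{lem}

\begin{proof}
We use induction on $\dim V$. The claim is trivial if $V$ is $B$-invariant, so assume that it is not. By~\eqref{eq:inv}, $V_d=V\cap B^{-d}V$ is a proper subspace of $V$ for each $d\ge1$. It contains $V^\circ$, so $V_d^\circ=V^\circ$. Equivalence of seminorms gives
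\begin{equation}\label{eq:semi}
\dist(x,V_d)\le c_d\big(\dist(x,V)+\dist(B^dx,V)\big),\qquad x\in\X .
\end{equation}

The gaps between consecutive elements of $Z$ sum to at most $T$, so at most $\epsilon T/2$ of them exceed $2/\epsilon$. If $T\ge4/\epsilon$, at least $\epsilon T/4$ gaps remain. Hence, for some $1\le d\le2/\epsilon$, the set $Z'=\{i\in Z:i+d\in Z\}$ has at least $\epsilon^2T/8$ elements. By~\eqref{eq:semi},
\[
\max_{i\in Z'}\dist(B^iy,V_d)\le2c_d\max_{i\in Z}\dist(B^iy,V).
\]
Apply the induction hypothesis to $V_d$, $\epsilon^2/8$ and $Z'$. Only finitely many values of $d$ can occur, so the constants can be chosen independently of $Z$.
\end{proof}

\begin{lem}\label{lem:orbit}
Let $\mathcal V$ be a finite family of subspaces of $\X$. Fix $c_*>0$, $k\in\K$, $\beta>|\alpha_k|$ and $\delta\in(0,1)$. There are a finite set $\mathcal F\subset\Eig_k\setminus\{0\}$ and an integer $T_1$ such that the following holds for $T\ge T_1$. If $z\in\X$ and $V_1,\dots,V_T\in\mathcal V$ satisfy
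\[
\|\Pi_kz\|\ge\beta^T,\qquad\dist(A^{-j}z,V_j)\le c_*\quad(j=1,\dots,T),
\]
then some $f\in\mathcal F$ satisfies $A^{-j}f\in V_j$ for all but at most $\delta T$ indices $j$.
\end{lem}

\begin{proof}
We argue in three steps. The constants do not depend on $T$, $z$ or the sequence $V_j$.

1) For $0\le a<N$ and $V\in\mathcal V$, let $W_{a,V}=A^a(V^\circ\cap\X_k)$. The subspace $V^\circ\cap\X_k$ is mapped onto itself by $A^N$. Hence $W_{a,V}$ is $A^N$-invariant, and
\begin{equation}\label{eq:W}
A^{-j}W_{a,V}=V^\circ\cap\X_k\quad\text{whenever }j\equiv a\pmod N .
\end{equation}
Every nonzero intersection of subspaces $W_{a,V}$ is an $A^N$-invariant subspace of $\X_k$. It therefore contains an eigenvector of $A^N$, which belongs to $\Eig_k$. Choose one for each such intersection, and let $\mathcal F$ be the set of these vectors.

2) Sort the indices $j=1,\dots,T$ into classes according to the pair $(a,V)=(j\bmod N,V_j)$. Call a class large if it has at least $\delta T/(N|\mathcal V|)$ elements. The other classes contain at most $\delta T$ indices in total, so a large class exists.

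Fix a large class $(a,V)$. Its indices have the form $j=a+Ni$ with $0\le i\le T$, and $A^{-j}z=B^iA^{-a}z$. For large $T$, Lemma~\ref{lem:return} gives an index $j$ in the class with $\dist(A^{-j}z,V^\circ)\le c$. On $\X$, the spectral projection $\Pi_k$ is a polynomial in $B$, so $\Pi_kV^\circ\subseteq V^\circ\cap\X_k$. It also commutes with $A$. Therefore $\dist(A^{-j}\Pi_kz,V^\circ\cap\X_k)\le c$. Applying $A^j$ and using~\eqref{eq:powers}, \eqref{eq:W} and $|\alpha_k|\ge1$, we obtain
\[
\dist(\Pi_kz,W_{a,V})\le c\,T^{n-1}|\alpha_k|^T .
\]

3) Let $W$ be the intersection of the $W_{a,V}$ over all large classes. By equivalence of seminorms, the distance to $W$ is at most a constant times the sum of the distances to these subspaces. There are finitely many possible collections of classes, so one constant serves for all of them. Thus, for large $T$,
\[
\dist(\Pi_kz,W)\le c\,T^{n-1}|\alpha_k|^T<\beta^T\le\|\Pi_kz\| .
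\]
It follows that $W\ne\{0\}$, so $W$ contains some $f\in\mathcal F$. By~\eqref{eq:W}, $A^{-j}f\in V_j$ for every $j$ in a large class.
\end{proof}

\subsection{Proof of the necessary condition}\label{sub:nec}

Let $P\ge\lambda I$ with $\lambda>0$. On $\mathcal N_k^{t,T}$ there is a unit vector $v\in\X_k$ such that $\xi_{t+s}=\lambda^{1/2}A^sv$ is silent. By Lemma~\ref{lem:silent} and~\eqref{eq:powers},
\begin{equation}\label{eq:lower}
\|\Psi(P,\Gamma_{t,T})\|\ge\lambda\|A^Tv\|^2\ge\lambda c_A^{-2}\,T^{-2n}|\alpha_k|^{2T}\quad\text{on }\mathcal N_k^{t,T}.
\end{equation}
If $|\alpha_k|^{2q}\Phi_k>1$, there are times $t_i$ and lengths $T_i\to\infty$ such that
\[
T_i^{-2nq}\,|\alpha_k|^{2qT_i}\,\PP(\mathcal N_k^{t_i,T_i})\to\infty .
\]
If $\gamma_t$ is cyclostationary, we can reduce $t_i$ modulo $\tau$ and pass to a subsequence on which it is constant. Then~\eqref{eq:lower} with $P=I$ gives $G_q=\infty$.

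If $Q>0$, start the filter at time zero from $P_0=Q$. Then $P_t\ge Q$ for all $t$. The bound~\eqref{eq:lower} holds for each realization, so it applies with $P=P_{t_i}$. Hence $\EE\|P_{t_i+T_i}\|^q\to\infty$, and again $G_q=\infty$. This proves statement~1.

\subsection{Proof of the sufficient condition}\label{sub:suf}

\subsubsection{First step}

For $k\in\K$ and $\beta>|\alpha_k|$, let $\mathcal B_{k,\beta}^{t,T}$ be the event that some $x\in\X$ satisfies
\begin{gather}
\|\Pi_kx\|\ge\beta^T,\qquad\|x\|\le\beta^{2T},\label{eq:B1}\\
\|\bar C_{t+T-j}A^{-j}x\|\le1\quad\text{for }j=1,\dots,T .\label{eq:B2}
\end{gather}
This event is measurable because~\eqref{eq:B1} defines a compact set.

\begin{lem}\label{lem:key}
Under Assumption~\ref{as:faint},
\[
\limsup_{T\to\infty}\ \sup_{t\ge0}\ \PP(\mathcal B_{k,\beta}^{t,T})^{1/T}\le\up_k .
\]
\end{lem}

\begin{proof}
Fix $\delta,\eta\in(0,1)$, and let $\sigma$ be given by Assumption~\ref{as:faint}. Apply Lemma~\ref{lem:finite} to $\X$ and $\sigma$, and let $\mathcal V$ be the finite family of subspaces $\spn U(x)$. Let $\mathcal F$ be given by Lemma~\ref{lem:orbit}. Below, $T$ exceeds a threshold that does not depend on $t$.

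1) Let $\mathcal Z$ be a maximal $\beta^{-T}$-separated subset of the set~\eqref{eq:B1}. Comparing volumes gives $|\mathcal Z|\le(3\beta^{3T})^{2n}$. Since $\beta>1$, we have $c_AT^{n-1}\beta^{-T}\le1$ for large $T$. Therefore, on $\mathcal B_{k,\beta}^{t,T}$, some $z\in\mathcal Z$ satisfies
\begin{equation}\label{eq:net}
\|\bar C_{t+T-j}A^{-j}z\|\le2,\qquad j=1,\dots,T .
\end{equation}

2) Fix $z\in\mathcal Z$. The sets $U_j=U(A^{-j}z)$ are deterministic and have at most $n$ elements. Call the index $j$ faint for $z$ if $0<\|\bar C_{t+T-j}u\|\le\sigma(u)$ for some $u\in U_j$. There are at most $(n+1)^T$ ways to select a set of indices together with one vector of $U_j$ for each selected $j$. By Assumption~\ref{as:faint},
\[
\PP(\text{at least $\delta T$ indices are faint for }z)\le(n+1)^T\eta^{\delta T}.
\]

3) Suppose that $z$ satisfies~\eqref{eq:net} and has fewer than $\delta T$ faint indices. Let $V_j=\spn U_j$. By Lemma~\ref{lem:finite}, $\dist(A^{-j}z,V_j)\le c_*$ for all $j$, and $C_{t+T-j}$ vanishes on $V_j$ whenever $j$ is not faint. Lemma~\ref{lem:orbit} then gives $f\in\mathcal F$ with $C_{t+T-j}A^{-j}f=0$ for all but at most $2\delta T$ indices. That is,
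\[
D^{t,T}(u)\le2\delta T\quad\text{for }u=A^{-(t+T)}f\in\Eig_k\setminus\{0\}.
\]

4) Combining the three steps,
\[
\PP(\mathcal B_{k,\beta}^{t,T})\le|\mathcal F|\sup_{u\in\Eig_k\setminus\{0\}}\PP\big(D^{t,T}(u)\le2\delta T\big)+(3\beta^{3T})^{2n}(n+1)^T\eta^{\delta T}.
\]
The set $\mathcal F$ depends on neither $t$ nor $T$. The limit superior in the statement is therefore at most $\max\{\varphi_k(2\delta),\,(n+1)\beta^{6n}\eta^\delta\}$. Let $\eta\to0$ and then $\delta\to0$.
\end{proof}

We can now compare the three exponents. If $u\in\Eig_k\setminus\{0\}$ and $D^{t,T}(u)=0$, then $v=A^tu$ shows that $\mathcal N_k^{t,T}$ occurs. If $\mathcal N_k^{t,T}$ occurs with a vector $v$, then the multiple of $A^Tv$ of norm $\beta^T$ satisfies~\eqref{eq:B1} and~\eqref{eq:B2}. Hence $\low_k\le\Phi_k\le\up_k$.

\subsubsection{Second step}

We prove statement~2. For each $k\in\K$, choose $\hat\beta_k>\beta_k>|\alpha_k|$ with $\hat\beta_k^{2q}\,\up_k<1$. Fix $t$, $P$ and a horizon $L$, and put $t_1=t+L$. By Lemma~\ref{lem:silent}, there is a silent trajectory with $\|\xi_{t_1}\|^2=\|\Psi(P,\Gamma_{t,L})\|$. Write $\xi_s=\xi_s^++\xi_s^-$ with $\xi_s^+\in\X$ and $\xi_s^-\in\X^\perp$. The constants below do not depend on $t$, $P$, $L$ or the realization. We take $L$ larger than a deterministic threshold, which may depend on $P$.

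1) The restriction of $A$ to $\X^\perp$ is stable. Hence, for some $\rho_0<1$,
\[
\|\xi^-_{t_1-j}\|\le c\big(1+\rho_0^{L-j}\|P\|^{1/2}\big),\qquad0\le j\le L .
\]
For large $L$ we have $\rho_0^{L-j}\|P\|^{1/2}\le j+1$ for all these $j$. Indeed, this is clear when $j\ge\|P\|^{1/2}$, and otherwise $L-j$ is large. On $\X$, the recursion and~\eqref{eq:powers} give
\[
\|A^{-j}\xi^+_{t_1}-\xi^+_{t_1-j}\|\le\|Q\|^{1/2}\sum_{i=1}^jc_Ai^{n-1}\le c\,j^n .
\]
Since $\|\bar C_s\|\le1$ and $\|\bar C_s\xi_s\|\le1$, there is a constant $c_1$ such that
\begin{equation}\label{eq:back}
\|\xi^-_{t_1}\|\le c_1,\qquad\|\bar C_{t_1-j}A^{-j}\xi^+_{t_1}\|\le c_1j^n\quad(1\le j\le L).
\end{equation}
Running the recursion forward, we also have, for large $L$ and all $k\in\K$,
\begin{equation}\label{eq:forward}
\|\Pi_k\xi_{t_1}\|\le c\,L^n|\alpha_k|^L\big(1+\|P\|^{1/2}\big)<\hat\beta_k^L .
\end{equation}

2) Choose $T_2\ge1$ such that $c_1T^n(\beta_k/\hat\beta_k)^T\le1$ and $\sqrt n\,\hat\beta_k\le\beta_k^T$ for all $T\ge T_2$ and $k\in\K$. Let $k\in\K$ maximize $\|\Pi_k\xi_{t_1}\|$, so that $\|\xi_{t_1}^+\|\le\sqrt n\,\|\Pi_k\xi_{t_1}\|$.

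If $\|\Pi_k\xi_{t_1}\|<\hat\beta_k^{T_2}$, then $\|\xi_{t_1}\|$ is bounded by a constant. Otherwise, by~\eqref{eq:forward}, there is $T\in[T_2,L)$ with
\[
\hat\beta_k^T\le\|\Pi_k\xi_{t_1}\|<\hat\beta_k^{T+1}.
\]
In this case $\|\xi_{t_1}\|^2\le c\hat\beta_k^{2T}$. Moreover, by~\eqref{eq:back} and the choice of $T_2$, the vector $x=(\beta_k/\hat\beta_k)^T\xi_{t_1}^+$ satisfies~\eqref{eq:B1} and~\eqref{eq:B2} with $\beta=\beta_k$ on the window $[t_1-T,t_1)$. Thus $\mathcal B_{k,\beta_k}^{t_1-T,T}$ occurs.

3) It follows that, for all large $L$,
\[
\EE\|\Psi(P,\Gamma_{t,L})\|^q\le c+c\sum_{k\in\K}\ \sum_{T\ge T_2}\hat\beta_k^{2qT}\sup_{s\ge0}\PP\big(\mathcal B_{k,\beta_k}^{s,T}\big).
\]
The series converges by Lemma~\ref{lem:key} and the root test. The right-hand side does not depend on $t$ or $P$, so $G_q<\infty$.

\subsubsection{Third step}

For statement~3, it remains to show that Assumption~\ref{as:memory} implies $\up_k\le\low_k$.

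Suppose that (b) holds, and let $\delta\in(0,1/2)$. The interval $[t,t+T)$ has at most $e^{\mathsf h(\delta)T}$ subsets of size at most $\delta T$, where $\mathsf h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. Summing over the possible sets $J$ of detection times,
\[
\PP\big(D^{t,T}(u)\le\delta T\big)\le\sum_{|J|\le\delta T}\pi_u\big([t,t+T)\setminus J\big)\le e^{\mathsf h(\delta)T}c_0^{-\delta T}\,\pi_u\big([t,t+T)\big).
\]
Hence $\varphi_k(\delta)\le e^{\mathsf h(\delta)}c_0^{-\delta}\,\low_k$, and we let $\delta\to0$.

Suppose now that (a) holds. We may assume that $\low_k<1$. Fix $\phi\in(\low_k,1)$ and $r\in(0,1)$, and let $\ell$ and $\zeta$ be as in (a). For all large $L$, we have $\pi_u(I)\le\phi^L$ for every interval $I$ of length $L$ and every $u\in\Eig_k\setminus\{0\}$. The window $[t,t+T)$ contains $m=\lfloor T/(L+\ell)\rfloor$ such intervals at mutual distances exceeding $\ell$. If $D^{t,T}(u)\le\delta T$, at least $m-\delta T$ of them contain no detection. Therefore
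\[
\PP\big(D^{t,T}(u)\le\delta T\big)\le(2\zeta)^m\phi^{rL(m-\delta T)} .
\]
Letting $T\to\infty$ and then $\delta\to0$ gives $\up_k\le(2\zeta\phi^{rL})^{1/(L+\ell)}$. Finally, let $L\to\infty$, $r\to1$ and $\phi\to\low_k$, in this order.

\subsection{Proof of the condition for robust stability}\label{sub:rob}

The $\epsilon$-degraded system has the same subspaces $\X_k$ and $\Eig_k$, with $(1+\epsilon)\alpha_k$ in place of $\alpha_k$. By Proposition~\ref{prop:classes}, it satisfies both assumptions. It is cyclostationary if the original system is. Statement~3 thus applies to it. For $k\in\K$, its three exponents all equal
\[
\Phi_k(\epsilon)=\limsup_{T\to\infty}\ \sup_{t\ge0,\;u\in\Eig_k\setminus\{0\}}\big(\EE\,\epsilon^{D^{t,T}(u)}\big)^{1/T},
\]
because a trajectory goes undetected exactly when each of its original detections is erased. Writing $D=D^{t,T}(u)$, we have, for every $\delta>0$,
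\[
\epsilon^{\delta T}\,\PP(D\le\delta T)\le\EE\,\epsilon^D\le\PP(D\le\delta T)+\epsilon^{\delta T}.
\]
Hence $\epsilon^\delta\varphi_k(\delta)\le\Phi_k(\epsilon)\le\max\{\varphi_k(\delta),\epsilon^\delta\}$. It follows that $\Phi_k(\epsilon)\ge\up_k$, and that $\Phi_k(\epsilon)\to\up_k$ as $\epsilon\to0$.

Suppose that $|\alpha_k|^{2q}\up_k<1$ for all $k\in\K$. For small $\epsilon$, the set $\K$ is unchanged and $((1+\epsilon)|\alpha_k|)^{2q}\Phi_k(\epsilon)<1$ for all $k\in\K$. The degraded filter is then $q$-stable.

Conversely, suppose that the degraded filter is $q$-stable for some $\epsilon$. Statement~1 gives, for all $k\in\K$,
\[
|\alpha_k|^{2q}\,\up_k\le|\alpha_k|^{2q}\,\Phi_k(\epsilon)\le(1+\epsilon)^{-2q}<1 .
\]
This proves statement~4 and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion}\label{sec:concl}

We studied Kalman filtering with a random measurement equation when faint measurements do not persist and either $Q>0$ or the statistics are cyclostationary. In this setting, robust stability of every order is characterized by how rarely each block of eigenvectors can be detected. Under asymptotic decoupling or a residual loss probability, the rank criterion also decides ordinary stability away from equality. This gave explicit thresholds for Markov-modulated measurements of any law, and for periodic scheduling over Rayleigh fading with an exponential error model. Without Assumption~\ref{as:memory}, ordinary stability can depend on arithmetic properties of the eigenvalues, and we leave its characterization open.

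\appendix
\section{Proofs of Proposition~\ref{prop:markov} and Corollary~\ref{cor:iff}}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
Let $\mu$ be the stationary distribution and $d$ the number of states. Given $\theta_t$, the sequence $\Gamma_{t,T}$ is independent of $\gamma_0,\dots,\gamma_{t-1}$. The left-hand side of~\eqref{eq:psi} is therefore at most $\max_i\PP(\Gamma_{t,T}\in B\mid\theta_t=i)$, and~\eqref{eq:psi} holds with $\zeta=1/\min_i\mu_i$. By Proposition~\ref{prop:classes} and Theorem~\ref{thm:main}, $\Phi_k=\low_k$.

Let $X(u)$ be the matrix product in the statement. Since $A^Mu=\alpha_k^Mu$, we have $\pi_u([iM,(i+m)M))=\mu^\top X(u)^m\mathbf 1$. The matrix $X(u)$ is nonnegative and $\mu$ is positive, so this quantity is comparable to $\|X(u)^m\|$, uniformly in $u$ and $m$. For any substochastic $d\times d$ matrix $X$, the Schur triangular form gives
\[
\rho(X)^m\le\|X^m\|\le c\,m^d\rho(X)^{m-d},\qquad m>d,
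\]
with $c$ depending only on $d$. A general window is bounded by windows made of whole periods, by monotonicity of $\pi_u$. Hence $\low_k^M=\sup_u\rho(X(u))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Sufficiency follows from Proposition~\ref{prop:classes} and Theorem~\ref{thm:main}. For necessity, suppose that $|\alpha_k|^{2q}\Phi_k\ge1$. Let $p_T$ be the supremum of $\pi_u([t,t+T))$ over $t\ge0$ and $u\in\Eig_k\setminus\{0\}$. By~\eqref{eq:psi}, the sequence $\zeta p_T$ is submultiplicative. Fekete's lemma gives
\begin{equation}\label{eq:fekete}
\zeta\,p_T\ge\low_k^{\,T}=\Phi_k^T\quad\text{for all }T .
\end{equation}
By cyclostationarity and $A^\tau\Eig_k=\Eig_k$, the supremum defining $p_T$ may be restricted to $t<\tau$.

Let $T$ be a multiple of $N$ and $\lambda>0$. On the event $D^{t,T}(u)=0$, the first inequality in~\eqref{eq:lower}, with $v=A^tu/\|A^tu\|$, gives $\|\Psi(\lambda I,\Gamma_{t,T})\|\ge\lambda|\alpha_k|^{2T}$. Therefore
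\[
\max_{0\le t<\tau}\EE\|\Psi(\lambda I,\Gamma_{t,T})\|^q\ge\lambda^q|\alpha_k|^{2qT}p_T\ge\lambda^q/\zeta .
\]
Since $\lambda$ is arbitrary, $G_q=\infty$. The i.i.d.\ formula is Proposition~\ref{prop:markov} for a chain with one state.
\end{proof}

\end{document}
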